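\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}

\DeclareMathOperator{\diag}{diag}
\newcommand{\Tr}{\mathbf{Tr}}
\newcommand{\Ck}{\mathcal{C}_{\kappa}}
\newcommand{\SG}{\mathbb{S}_G}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\title{The price of keeping an (inverse) covariance estimator\\ both sparse and stably positive definite}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Sparsity and a bounded condition number are both commonly asked of a high dimensional covariance or precision matrix estimate.
Each is easy to enforce alone.
The splitting algorithm of Oh, Rajaratnam, and Won (2015) enforces them in turn, so when it stops it holds a sparse matrix and a nearby well-conditioned one.
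We ask how far such a pair can be from a single matrix that has both properties.
For every class of graphs of bounded degree we determine the answer up to constant factors, uniformly in the dimension.
A relative Frobenius gap $\delta$ between the two matrices costs, in the worst case, $\delta^{4/5}$ for banded matrices, $\delta^{4/(4+d)}$ for $d$-dimensional lattices, and $\delta^{1/2}$ for trees, planar graphs, and graphs excluding a fixed minor.
The cost vanishes with $\delta$ if and only if the class is hyperfinite.
The bound on the condition number is essential: for the positive semidefinite cone no power of $\delta$ suffices, even on trees.
The optimal order is attained by a node-wise shrinkage that preserves every edge and its sign.
As an application we obtain the exact dimension-free convergence rates of alternating projections, which are $k^{-2}$, $k^{-2/d}$, and $k^{-1/2}$ in the three cases.
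\end{abstract}

\section{Introduction}
We study estimates of a $p\times p$ covariance matrix, or of its inverse, that must have two properties at once. The first is sparsity, since the pattern of zeros is read as a graph of marginal or conditional dependence. The second is what \citet{Oh2015} call \emph{stable} positive definiteness. It means membership in the cone
$$
\Ck=\{\Omega:\ uI\preceq\Omega\preceq\kappa uI\ \text{ for some } u\ge0\}
$$
of symmetric matrices with condition number at most $\kappa$. Here $\kappa>1$ is fixed, and $A\preceq B$ says that $B-A$ is positive semidefinite. Allowing $u=0$ adds only the zero matrix and makes the cone closed.

The usual ways of obtaining one property destroy the other. Thresholding can create negative eigenvalues \citep{Guillot2012}, and truncating the eigenvalues \citep{Won2013} generally fills in the zeros. Iterative methods therefore alternate between an entrywise step and a spectral step \citep{Xue2012,Tanaka2014,Oh2015}. The outputs of the two steps need agree only in the limit. After finitely many iterations one has a sparse matrix that is close to a well-conditioned one. Is it then close to a well-conditioned matrix \emph{with the same graph}?

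To make the question precise, let $G$ be a graph on $\{1,\dotsc,p\}$, write $i\sim j$ for adjacency, and let $\SG$ be the space of symmetric matrices whose off-diagonal entries vanish outside the edges of $G$. For $\Omega\in\SG$ put
$$
\rho(\Omega)=\min_{Y\in\Ck}\|\Omega-Y\|_F,\qquad
\rho_G(\Omega)=\min_{W\in\Ck\cap\SG}\|\Omega-W\|_F .
$$
A \emph{class} $\cG$ is a nonempty collection of finite graphs, all of maximum degree at most some $\Delta\ge1$, that is closed under adding isolated vertices. The object of this paper is
\begin{align}\label{eqn:omega}
\omega(\delta)=\sup\{\rho_G(\Omega):\ G\in\cG,\ \Omega\in\SG,\ \|\Omega\|_F\le1,\ \rho(\Omega)\le\delta\},\qquad 0<\delta\le1 .
\end{align}
The supremum runs over all dimensions. By homogeneity, $\omega(\delta)\le C\delta^{\theta}$ amounts to the error bound
$$
\rho_G(\Omega)\le C\,\rho(\Omega)^{\theta}\,\|\Omega\|_F^{1-\theta},
$$
in which $p$ does not appear. Throughout, $c$ and $C$ are positive constants that may depend on $\kappa$ and $\cG$ and may change from line to line, and $\asymp$ means equality up to such constants. We determine $\omega$ for every class. The main cases are the following.
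\begin{enumerate}
\item\label{itm:band} Banded matrices of fixed bandwidth: $\omega(\delta)\asymp\delta^{4/5}$.
\item\label{itm:lattice} Graphs of bounded range in $\mathbb{Z}^d$: $\omega(\delta)\asymp\delta^{4/(4+d)}$.
\item\label{itm:minor} Forests, planar graphs, or graphs with no $K_h$ minor ($h\ge3$), with $\Delta\ge3$: $\omega(\delta)\asymp\delta^{1/2}$.
\item\label{itm:all} All graphs of maximum degree at most $\Delta$, with $\Delta\ge3$: $\omega(\delta)\asymp1$.
\end{enumerate}

For fixed $p$ the question is routine. The identity lies in $\SG$ and in the interior of $\Ck$, so a linear error bound holds \citep{Bauschke1993}. Indeed, adding a multiple of $I$ shows that $\rho_G\le\sqrt p\,\rho\,(\kappa+1)/(\kappa-1)$. The closest earlier work is that of \citet{Choi2019}. They pose the problem of raising the smallest eigenvalue without changing the support, and solve it within the linear shrinkage family of \citet{Ledoit2004}. Their correction is optimal in the spectral norm. In the Frobenius norm their general bound carries the same factor $\sqrt p$, and their result on the estimation error assumes that the error in the smallest eigenvalue is no larger in order than a typical eigenvalue error. Bounds with a factor $\sqrt p$ say nothing about \eqref{eqn:omega}, and we know of no earlier dimension-free bound.

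Our tools come from several places. Multiplying entrywise by a correlation matrix is known as tapering in spatial statistics \citep{Furrer2006} and underlies the IMS localization formula in mathematical physics \citep{Cycon1987}. Case \ref{itm:lattice} is a relative of the converse Lieb--Thirring inequalities, which bound a potential by the negative eigenvalues of a Schr\"odinger operator \citep{Damanik2007}. A qualitative equivalence between the existence of good tapers and localization of the operator norm is known in coarse geometry \citep{Sako2014}. For case \ref{itm:minor} we use spectral bounds of \citet{Kelner2011} and a localization argument of \citet{Lee2014}.

Section \ref{sec:bound} gives a formula for $\omega$, evaluates it in cases \ref{itm:band}--\ref{itm:minor}, and identifies the classes that behave like case \ref{itm:all}. Section \ref{sec:procedure} describes a correction that attains the bound and draws consequences for splitting algorithms. Section \ref{sec:conclusion} discusses what remains open. The longer proofs are collected in Appendix 1.

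\section{Error bound for graphs of bounded degree}\label{sec:bound}

Call $T$ a \emph{taper} if it is a $p\times p$ correlation matrix, that is, $T\succeq0$ and $T_{ii}=1$. With $\circ$ denoting the entrywise product, define
$$
s(T)=\lambda_{\max}(T\circ T),\qquad
e_G(T)=\Big\{\frac1p\sum_{i}\sum_{j\sim i}(1-T_{ij})^2\Big\}^{1/2}.
$$
Thus $s(T)\ge1$ is the effective number of variables that $T$ ties together, and $e_G(T)$ measures how much $T$ damps the edges of $G$. The identity matrix minimizes the first quantity, and the all-ones matrix $J$ minimizes the second. The best compromise is
$$
F_G(\delta)=\min_{T}\big\{\delta\sqrt{s(T)}+e_G(T)\big\},\qquad F(\delta)=\sup_{G\in\cG}F_G(\delta).
$$

\begin{theorem}\label{thm:main}
There are constants $c,C>0$, depending only on $\kappa$ and $\Delta$, such that for every class $\cG$ and every $0<\delta\le1$,
$$
cF(\delta)\le\omega(\delta)\le CF(\delta).
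$$
\end{theorem}
See Appendix 1 for the proof.

\begin{remark}
The definition of $\omega$ maximizes a convex function over all inputs. In contrast, $F_G(\delta)$ is the value of one convex program that involves only the graph. In particular, the order of $\omega$ is the same for all $1<\kappa<\infty$.
\end{remark}

\begin{remark}
The lower bound also describes a bias. Let $\Omega$ be nearly extremal in \eqref{eqn:omega}, and take its projection $Y$ onto $\Ck$ as the population matrix. Then $Y$ is well-conditioned and within $\delta$ of $\SG$. Yet every estimate in $\Ck\cap\SG$ is at distance at least $\rho_G(\Omega)-\delta$ from $Y$, whatever the sample size.
\end{remark}

To evaluate $F$ we need good tapers. On a lattice a Gaussian kernel will do. On planar graphs one could cut along separators and let $T$ be block diagonal, but this gives only the exponent $1/3$. The next lemma cuts smoothly.

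\begin{lemma}\label{lemma:minor}
Let $G$ have maximum degree at most $\Delta$ and no $K_h$ minor. For every $s\ge1$ there is a taper $T$ with $s(T)\le s$ and $e_G(T)\le Cs^{-1/2}$, where $C$ depends only on $h$ and $\Delta$.
\end{lemma}
This is proved in Appendix 1. We can now settle cases \ref{itm:band}--\ref{itm:minor}.

\begin{theorem}\label{thm:exponents}
(a) Fix $d\ge1$ and $b\ge1$. Let $\cG$ consist of the graphs whose vertices can be placed at distinct points of $\mathbb{Z}^d$ with adjacent vertices at Euclidean distance at most $b$. Then $\omega(\delta)\asymp\delta^{4/(4+d)}$.

(b) Suppose that no graph in $\cG$ has a $K_h$ minor. Then $\omega(\delta)\le C\delta^{1/2}$. If in addition $\cG$ contains all complete binary trees, then $\omega(\delta)\asymp\delta^{1/2}$.
\end{theorem}

\begin{proof}
By Theorem \ref{thm:main} it suffices to estimate $F$. In (a), let $z_i$ be the location of vertex $i$ and take $T_{ij}=\exp(-\|z_i-z_j\|^2/L^2)$ with $L\ge1$. The row sums of $T\circ T$ give $s(T)\le CL^d$, and $e_G(T)\le\sqrt\Delta\, b^2/L^2$. The choice $L=\delta^{-2/(4+d)}$ yields the upper bound. In (b), use Lemma \ref{lemma:minor} with $s=1/\delta$.

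For the lower bounds, write an arbitrary taper as $T_{ij}=\langle f_i,f_j\rangle$ with unit vectors $f_i$, so that $\|f_i-f_j\|^2=2(1-T_{ij})$. Let $\bar f_U$ be the mean of the $f_i$ over a vertex set $U$. Testing $T\circ T$ on the indicator of $U$ and using the Cauchy--Schwarz inequality, we get
\begin{align}\label{eqn:mean}
s(T)\ge\frac1{|U|}\sum_{i,j\in U}T_{ij}^2\ge|U|\,\|\bar f_U\|^4 .
\end{align}

In (a), take the nearest-neighbor grid on $U=\{1,\dotsc,L\}^d$, $L\ge2$. Its Laplacian has spectral gap $2-2\cos(\pi/L)\ge4/L^2$, so
$$
\frac4{L^2}\big(1-\|\bar f_U\|^2\big)\le\frac1p\sum_i\sum_{j\sim i}(1-T_{ij})\le\sqrt{2d}\;e_G(T).
$$
Hence either $e_G(T)\ge cL^{-2}$, or $\|\bar f_U\|^2\ge1/2$ and $s(T)\ge L^d/4$. It follows that $F(\delta)\ge c\min(L^{-2},\delta L^{d/2})$. Take $L=\lceil2\delta^{-2/(4+d)}\rceil$.

In (b), take the complete binary tree of depth $n$ with root $o$. Let $U$ be its $2^n$ leaves and $E_k$ its $2^k$ edges at depth $k$. Averaging the triangle inequality over the paths from the root to the leaves, and then applying H\"older's inequality, gives
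$$
\|\bar f_U-f_o\|\le\sum_{k=1}^n2^{-k}\sum_{ij\in E_k}\|f_i-f_j\|
\le\sum_{k=1}^n2^{-k/4}\Big(\sum_{ij\in E_k}\|f_i-f_j\|^4\Big)^{1/4}
\le6\,\{2p\,e_G(T)^2\}^{1/4}.
$$
Here $p<2^{n+1}$. Hence either $e_G(T)\ge c2^{-n/2}$, or $\|\bar f_U\|\ge1/2$ and $s(T)\ge2^n/16$ by \eqref{eqn:mean}. Thus $F(\delta)\ge c\min(2^{-n/2},\delta2^{n/2})$. Take $2^n\asymp1/\delta$.
\end{proof}

Trees are usually the easiest graphical models. Here they are as hard as general planar graphs, and harder than the three-dimensional lattice.

For which classes does $\omega(\delta)$ tend to zero at all? Let $N(\epsilon)\le\infty$ be the least number such that every $G\in\cG$, on $p$ vertices, can be split into components of at most $N(\epsilon)$ vertices by deleting at most $\epsilon p$ edges. The class is \emph{hyperfinite} if $N(\epsilon)<\infty$ for all $\epsilon>0$ \citep{Elek2007}. Such a splitting plainly gives a taper. The following lemma goes in the other direction, although a taper need not have any zero entries.

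\begin{lemma}\label{lemma:round}
Let $T$ be a taper and let $G$ have maximum degree at most $\Delta$. Then $G$ can be split into components of at most $9s(T)^2$ vertices by deleting at most $6\Delta^{3/4}e_G(T)^{1/2}p$ edges.
\end{lemma}
Its proof is also deferred to Appendix 1.

\begin{theorem}\label{thm:dichotomy}
We have $\omega(\delta)\to0$ as $\delta\to0$ if and only if $\cG$ is hyperfinite. A bound $\omega(\delta)\le C\delta^\theta$ holds for some $\theta>0$ if and only if $N(\epsilon)\le C\epsilon^{-a}$ on $(0,1]$ for some $a>0$.
\end{theorem}

\begin{proof}
Given a splitting, put $T_{ij}=1$ if $i$ and $j$ lie in the same component and $T_{ij}=0$ otherwise. This shows that
$$
F(\delta)\le\delta\sqrt{N(\epsilon)}+\sqrt{2\epsilon}.
$$
By Theorem \ref{thm:main} both conditions are therefore sufficient, the second with $\theta=1/(1+a)$. Conversely, $F(\delta)\le1+\sqrt\Delta$, as $T=I$ shows. So every $G\in\cG$ has a taper with $e_G(T)\le F(\delta)$ and $s(T)\le C\delta^{-2}$. Lemma \ref{lemma:round} gives $N(C\sqrt{F(\delta)})\le C\delta^{-4}$, so both conditions are necessary.
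\end{proof}

Expanders are not hyperfinite, and $\omega$ is nondecreasing and at most one. Case \ref{itm:all} follows.

\begin{remark}
If $\cG$ is closed under taking subgraphs, the second condition says that its graphs have balanced separators of size $O(p^{1-\gamma})$ for some $\gamma>0$. One direction is recursive separation \citep{Lipton1980}. For the other, choose $\epsilon$ with $C\epsilon^{-a}=p/2$ and remove one endpoint of each deleted edge.
\end{remark}

These results depend on the estimate being \emph{stably} positive definite. Theorem \ref{thm:exponents}(b) fails for the positive semidefinite cone, with any exponent.

\begin{proposition}\label{prop:psd}
Let $G$ be the complete binary tree of depth $n\ge1$. There is $H\in\SG$ with $\|H\|_F=1$ that is within $C2^{-n/2}$ of a positive semidefinite matrix, but at distance at least $cn^{-2}$ from every positive semidefinite matrix in $\SG$.
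\end{proposition}
The construction is in Appendix 1.

\section{Correction procedure for a given graph}\label{sec:procedure}

Suppose we hold a sparse $\Omega\in\SG$ and a nonzero $Y\in\Ck$. Algorithm \ref{alg:shrink} merges them. It shrinks $\Omega$ toward a multiple of the identity, as linear shrinkage does, but with a separate intensity at each node. The taper serves only to choose the intensities.

\begin{algorithm}[h!]
\caption{Node-wise shrinkage of $\Omega\in\SG$, given $Y\in\Ck\setminus\{0\}$ and a taper $T$}
\label{alg:shrink}
\begin{tabbing}
{\small 1:}\enspace Set $u\gets\lambda_{\min}(Y)$, $m\gets(\kappa+1)u/2$, $r\gets(\kappa-1)u/2$, $R\gets\Omega-Y$\\
{\small 2:}\enspace Find a positive vector $x$ with $(T\circ T)x\le s(T)x$ entrywise\\
{\small 3:}\enspace Set $a_i\gets\sum_{j}|R_{ij}T_{ij}|\sqrt{x_j/x_i}+\sum_{j\sim i}|\Omega_{ij}|(1-T_{ij})$ for $i=1,\dotsc,p$\\
{\small 4:}\enspace Set $D\gets\diag\{(1+a_i/r)^{-1/2}\}$\\
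{\small 5:}\enspace Return $\hat\Omega=mI+D(\Omega-mI)D$
\end{tabbing}
\end{algorithm}

The vector in Line 2 is obtained by joining the Perron vectors of the irreducible diagonal blocks of $T\circ T$.

\begin{theorem}\label{thm:shrink}
The output $\hat\Omega$ is positive definite and lies in $\Ck$. Its off-diagonal entries have the same zeros and the same signs as those of $\Omega$, and
\begin{align}\label{eqn:shrink}
\|\hat\Omega-\Omega\|_F\le\big\{\sqrt{s(T)}+2\sqrt\Delta\big\}\|\Omega-Y\|_F+\frac{\kappa-1}{2}\,e_G(T)\,\|Y\|_F .
\end{align}
\end{theorem}

\begin{proof}
The claim about zeros and signs is clear. Since $-rI\preceq Y-mI\preceq rI$, the Schur product theorem gives $-rI\preceq Y\circ T-mI\preceq rI$. Next,
$$
\Omega-Y\circ T=R\circ T+\Omega\circ(J-T).
$$
In the quadratic form of the first term use $2|z_iz_j|\le z_i^2\sqrt{x_j/x_i}+z_j^2\sqrt{x_i/x_j}$, and in that of the second use $2|z_iz_j|\le z_i^2+z_j^2$. This places $\Omega-Y\circ T$ between $-\diag(a)$ and $\diag(a)$. Therefore $-rD^{-2}\preceq\Omega-mI\preceq rD^{-2}$. So $B=\hat\Omega-mI$ has spectral norm at most $r$, that is, $uI\preceq\hat\Omega\preceq\kappa uI$.

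By the inequality between arithmetic and geometric means,
$$
|\Omega_{ij}-\hat\Omega_{ij}|=|B_{ij}|\Big\{\sqrt{(1+a_i/r)(1+a_j/r)}-1\Big\}\le|B_{ij}|\,\frac{a_i+a_j}{2r}.
$$
The rows of $B$ have norm at most $r$, so $\|\Omega-\hat\Omega\|_F^2\le\sum_{i,j}B_{ij}^2(a_i^2+a_j^2)/(2r^2)\le\|a\|^2$.

It remains to bound $a$. We have $|\Omega_{ij}|\le|R_{ij}|+|Y_{ij}|$, $0\le1-T_{ij}\le2$, and $\sum_{j\ne i}Y_{ij}^2\le r^2$. The Cauchy--Schwarz inequality and Line 2 give
$$
a_i\le\big\{\sqrt{s(T)}+2\sqrt\Delta\big\}\Big(\sum_jR_{ij}^2\Big)^{1/2}+r\Big\{\sum_{j\sim i}(1-T_{ij})^2\Big\}^{1/2}.
$$
Taking Euclidean norms and using $u\sqrt p\le\|Y\|_F$ proves \eqref{eqn:shrink}.
\end{proof}

\begin{remark}
A single intensity would not do. Let $\Omega$ be diagonal, with one entry $0$ and the others divided equally between $1$ and $\kappa$. Then $\rho_G(\Omega)\le1$. But $\alpha\Omega+\beta I\in\Ck$ forces $\kappa\alpha\le(\kappa-1)\beta$, so every such matrix is at distance at least $c\sqrt p$ from $\Omega$.
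\end{remark}

Algorithm \ref{alg:shrink} supplies a final step for the Douglas--Rachford scheme of \citet[Section 3]{Oh2015}. That scheme produces a sparse iterate $\Omega=\Omega^{(k+1/2)}$ and a well-conditioned iterate $Y=\Omega^{(k+1)}$. Their difference is an increment of a firmly nonexpansive iteration \citep{Eckstein1992}. If the iteration starts at distance $R_0>0$ from a fixed point, the increments have nonincreasing norms whose squares sum to at most $R_0^2$. Hence $\|\Omega-Y\|_F\le R_0/\sqrt{k+1}$. Suppose this bound is at most $\|Y\|_F$, and the selected graph lies in a class with exponent $\theta$. With the best taper, \eqref{eqn:shrink} then yields a matrix in $\Ck$ with exactly the selected graph, within
$$
C\big(R_0/\sqrt{k+1}\big)^{\theta}\,\|Y\|_F^{1-\theta}
$$
of the sparse iterate.

One might instead keep projecting until both constraints nearly hold. Let $\mathcal P$ denote orthogonal projection, and consider
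$$
\Omega_{k+1}=\mathcal P_{\SG}\big(\mathcal P_{\Ck}(\Omega_k)\big),\qquad
A_k=\sup\{\rho_G(\Omega_k):\ G\in\cG,\ \Omega_0\in\SG,\ \|\Omega_0\|_F\le1\}.
$$
Each such sequence converges linearly \citep{Bauschke1993}, but at a rate that depends on $p$. The uniform rate is governed by $\omega$.

\begin{theorem}\label{thm:rates}
We have $A_k\to0$ if and only if $\cG$ is hyperfinite. If $\omega(\delta)\asymp\delta^\theta$ with $0<\theta<1$, then $A_k\asymp k^{-\theta/(2-2\theta)}$ for $k\ge1$. Thus $A_k$ has order $k^{-2}$, $k^{-2/d}$, and $k^{-1/2}$ in cases \ref{itm:band}, \ref{itm:lattice}, and \ref{itm:minor}, respectively.
\end{theorem}

\begin{proof}
The passage from an error bound to an upper rate is standard \citep{Borwein2014}. Put $r_k=\rho_G(\Omega_k)$ and $\delta_k=\rho(\Omega_k)$. Projections onto cones do not increase norms, so $r_k\le\omega(\delta_k)$, with $\omega(0)=0$. Comparing the iterates with the point of $\Ck\cap\SG$ nearest to $\Omega_k$ gives $r_{k+1}^2\le r_k^2-\delta_k^2$. As $r_0\le1$, some $j<k$ has $\delta_j\le k^{-1/2}$, whence $A_k\le\omega(k^{-1/2})$. If $\omega(\delta)\le C\delta^\theta$, put $\alpha=1/\theta-1$. Then $r_{k+1}^2\le r_k^2(1-cr_k^{2\alpha})$, so $r_{k+1}^{-2\alpha}\ge r_k^{-2\alpha}+c\alpha$ as long as $r_{k+1}>0$. This is the upper rate.

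For the lower rate, let $Y_k=\mathcal P_{\Ck}(\Omega_k)$. By Pythagoras' theorem,
$$
\delta_k^2=\|\Omega_k-\Omega_{k+1}\|_F^2+\|\Omega_{k+1}-Y_k\|_F^2\ge\|\Omega_k-\Omega_{k+1}\|_F^2+\delta_{k+1}^2 .
$$
Summing and using the Cauchy--Schwarz inequality, we obtain
\begin{align}\label{eqn:travel}
\|\Omega_k-\Omega_0\|_F\le\sqrt k\,\rho(\Omega_0).
\end{align}
Hence $A_k\ge\omega(\delta)-\sqrt k\,\delta$ for every $\delta$. Letting $\delta\to0$ and applying Theorem \ref{thm:dichotomy} completes the first claim. Taking $\delta$ to be a small multiple of $k^{-1/(2-2\theta)}$ completes the second.
\end{proof}

\paragraph{Illustration}
Let $G$ be connected, bipartite, and $\Delta$-regular, and suppose that the second largest eigenvalue $\mu$ of its adjacency matrix $A$ is positive. Take $\Omega=I+tA$ with $t=(\kappa-1)/\{(\kappa+1)\mu\}$. All eigenvalues of $\Omega$ except $1\pm t\Delta$ lie in $[1-t\mu,1+t\mu]$, whose endpoints have ratio $\kappa$. Moving just these two eigenvalues gives
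$$
\rho(\Omega)\le\sqrt2\,t(\Delta-\mu).
$$
Their unit eigenvectors $z_\pm$ have entries $\pm p^{-1/2}$. The functional $W\mapsto\kappa z_-^TWz_--z_+^TWz_+$ is nonnegative on $\Ck$ and equals $-(\kappa+1)t(\Delta-\mu)$ at $\Omega$. Its norm on $\SG$ is at most $(\kappa+1)\sqrt{(\Delta+1)/p}$. Therefore
$$
\rho_G(\Omega)\ge t(\Delta-\mu)\sqrt{p/(\Delta+1)} .
$$
On a long even cycle $\Delta-\mu\asymp p^{-2}$. Relative to $\|\Omega\|_F$ the two bounds then have orders $p^{-5/2}$ and $p^{-2}$, which exhibits the exponent $4/5$. On expanders they have orders $p^{-1/2}$ and $1$. A stopping rule based on the relative gap between the two iterates can then accept, for large $p$, a matrix that is far from every well-conditioned matrix with its graph. In both cases \eqref{eqn:travel} shows that alternating projections need at least $p/(8\Delta+8)$ steps to halve $\rho_G$.

\section{Conclusion}\label{sec:conclusion}
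Being sparse and nearly well-conditioned is weaker than being near a sparse, well-conditioned matrix. For graphs of bounded degree the difference is measured, up to constants, by a convex program over tapers. This gives sharp exponents for banded, lattice, tree, and planar models. It also shows that a dimension-free guarantee exists exactly when the graphs can be broken into bounded pieces by removing a small fraction of edges. Node-wise shrinkage attains the guarantee, and the same exponents fix the speed of alternating projections.

We have not optimized the constants in $\kappa$ and $\Delta$. Proposition \ref{prop:psd} shows that on trees the upper constant must diverge as $\kappa\to\infty$, but we do not know at what rate. Graphs with hubs are not covered. It would also be useful to know how the cost falls when a limited number of new edges may be added.

\appendix
\section*{Appendix 1}

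For a function $\phi$ on the vertices of a graph, write $\cE(\phi)=\sum_{ij}\|\phi_i-\phi_j\|^2$, each edge being counted once. For real-valued $\phi$ this is the quadratic form of the graph Laplacian. We use the minimax theorem of \citet{Sion1958} in the following form: for a continuous convex--concave function on a product of convex sets, one of them compact, the infimum and the supremum may be interchanged.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For the upper bound, let $Y=\mathcal P_{\Ck}(\Omega)$, so that $\|Y\|_F\le\|\Omega\|_F\le1$. If $Y=0$, then $\rho_G(\Omega)=\rho(\Omega)\le\delta\le F(\delta)$. Otherwise apply Theorem \ref{thm:shrink} with the optimal taper and use $s(T)\ge1$.

For the lower bound, fix $G\in\cG$ on $p$ vertices and put $\tau=\delta\sqrt p$. We find vertex weights that are bad for all tapers, convert them into a sparse matrix by duality, and place that matrix near the boundary of $\Ck$.

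\emph{Step 1: the weights.} For a taper $T$ and a probability vector $y$, let
$$
g(T,y)=\tau\Big(\sum_{i,j}\sqrt{y_iy_j}\,T_{ij}^2\Big)^{1/2}+\sum_i\sum_{j\sim i}\sqrt{\min(y_i,y_j)}\,(1-T_{ij}).
$$
Both terms are nonnegative, continuous, convex in $T$, and concave in $y$. By the Perron--Frobenius theorem, the maximum of the first over $y$ is $\tau\sqrt{s(T)}$. The maximum of the second is at least $\sqrt p\,e_G(T)$. To see this when $e_G(T)>0$, let $b_i=\max_{j\sim i}(1-T_{ij})$, with $b_i=0$ at isolated vertices, and take $y_i=b_i^2/\|b\|^2$. The second term is then at least $p\,e_G(T)^2/\|b\|$, and $\|b\|^2\le p\,e_G(T)^2$.

Thus $\max_yg(T,y)\ge\sqrt p\,F_G(\delta)/2$ for every $T$. By the minimax theorem there is a single $y$ with
\begin{align}\label{eqn:weights}
g(T,y)\ge\sqrt p\,F_G(\delta)/2\qquad\text{for all tapers }T.
\end{align}
Put $w_i=y_i^{1/2}$, $\psi_i=y_i^{1/4}$, and $X=\psi\psi^T$. Note that $X_{ii}=w_i$ and $\|w\|=1$.

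\emph{Step 2: the matrix.} Write $|M|_G=\sum_i|M_{ii}|+\sum_i\sum_{j\sim i}|M_{ij}|$, and define
$$
\gamma=\inf_{Z\succeq0}\big\{\tau\|Z\|_F+|Z-X|_G\big\}.
$$
We claim that
\begin{align}\label{eqn:gamma}
\sqrt p\,F_G(\delta)/2\le\tau+2\Delta\gamma .
\end{align}
Given $Z\succeq0$, let $t_i=\max(w_i,Z_{ii})$. Set $T_{ii}=1$ and $T_{ij}=Z_{ij}/\sqrt{t_it_j}$ for $i\ne j$, reading $0/0$ as $0$. This is a diagonal rescaling of $Z$ plus a nonnegative diagonal matrix, hence a taper. Since $w_i\le t_i$, the first term of $g(T,y)$ is at most $\tau(1+\|Z\|_F)$.

For the second term, only edges with $w_iw_j>0$ contribute. On such an edge let $q_i=\sqrt{w_i/t_i}\in(0,1]$. Then $T_{ij}=q_iq_jZ_{ij}/X_{ij}$, so
$$
1-T_{ij}\le(1-q_i)+(1-q_j)+\frac{|Z_{ij}-X_{ij}|}{X_{ij}},\qquad
1-q_i\le1-q_i^2\le\frac{|Z_{ii}-X_{ii}|}{w_i}.
$$
Because $\min(w_i,w_j)\le X_{ij}$, it follows that
$$
\min(w_i,w_j)(1-T_{ij})\le|Z_{ii}-X_{ii}|+|Z_{jj}-X_{jj}|+|Z_{ij}-X_{ij}| .
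$$
The second term of $g(T,y)$ is therefore at most $2\Delta|Z-X|_G$. Now \eqref{eqn:weights} gives \eqref{eqn:gamma}.

The expression minimized in $\gamma$ is the maximum of $\Tr\{(H+B)Z\}-\psi^TH\psi$ over $H\in\SG$ with all $|H_{ij}|\le1$ and symmetric $B$ with $\|B\|_F\le\tau$. Interchange the maximum and the infimum. The infimum over $Z\succeq0$ is $-\psi^TH\psi$ if $H+B\succeq0$, and $-\infty$ otherwise. Let $H_+$ denote the projection of $H$ onto the positive semidefinite cone. We obtain $H\in\SG$ with
$$
-(\Delta+1)I\preceq H\preceq(\Delta+1)I,\qquad\|H-H_+\|_F\le\tau,\qquad\psi^TH\psi=-\gamma .
$$

\emph{Step 3: the cone.} Let $G'\in\cG$ be $G$ with $p$ isolated vertices added. With $\eta=(\kappa-1)/(\Delta+1)$, put
$$
\Omega=(I+\eta H)\oplus\kappa I\in\mathbb S_{G'} .
$$
Then $\|\Omega\|_F\le\kappa\sqrt{2p}$. Since $(I+\eta H_+)\oplus\kappa I\in\Ck$, we have $\rho(\Omega)\le\eta\tau\le\delta\kappa\sqrt{2p}$.

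Let $W=W_1\oplus W_2\in\Ck\cap\mathbb S_{G'}$ and $\xi=\|W-\Omega\|_F$. Then $\lambda_{\max}(W)\ge\Tr(W_2)/p\ge\kappa-\xi/\sqrt p$, so $\lambda_{\min}(W)\ge1-\xi/\sqrt p$. As $\|\psi\|^2=\sum_iw_i\le\sqrt p$, this gives
$$
\psi^T(W_1-I)\psi\ge-\xi .
$$
On the other hand, $W_1-I-\eta H$ lies in $\SG$ and has Frobenius norm at most $\xi$. Moreover $\sum_iX_{ii}^2+\sum_i\sum_{j\sim i}X_{ij}^2\le\Delta+1$. Hence
$$
\psi^T(W_1-I)\psi\le-\eta\gamma+\xi\sqrt{\Delta+1}.
$$
Together these show that $\rho_{G'}(\Omega)\ge\eta\gamma/(1+\sqrt{\Delta+1})$. Dividing $\Omega$ by $\kappa\sqrt{2p}$, we conclude that $\omega(\delta)\ge c\gamma/\sqrt p$. The matrix $-\delta I/\sqrt p$ shows that also $\omega(\delta)\ge\delta$. By \eqref{eqn:gamma}, $F_G(\delta)\le2\delta+4\Delta\gamma/\sqrt p\le C\omega(\delta)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lemma:minor}]
We use two published facts about a graph with $n$ vertices, maximum degree at most $\Delta$, and no $K_h$ minor.
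\begin{enumerate}
\item[(i)] Its $k$th smallest Laplacian eigenvalue satisfies $\lambda_k\le C_h\Delta k/n$ for $1\le k\le n$ \citep[Theorem 1.2]{Kelner2011}.
\item[(ii)] There is $\beta>0$, depending only on $h$, with the following property. For any nonnegative edge lengths, the vertices have a random partition into parts of diameter at most $1$ in the shortest-path distance, such that each vertex is \emph{padded} with probability at least $1/2$. Padded means that the ball of radius $\beta$ about the vertex lies in its part (\citealp{Klein1993}; see \citealp[Theorem 2.5]{Lee2014}).
\end{enumerate}
Both apply to every induced subgraph of $G$. In Steps 1 and 2 we work in such a subgraph, with vertex set $U$ of size $n>s$.

\emph{Step 1: a function of small support.} Following the localization argument of \citet{Lee2014}, we find a nonzero $\phi$ on $U$ with at most $s$ nonzero values and
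\begin{align}\label{eqn:fk}
\cE(\phi)\le\lambda\|\phi\|^2,\qquad\lambda=C/s .
\end{align}
For $s<17$ the indicator of a vertex will do. Otherwise let $k=\lceil16n/s\rceil\le17n/s\le n$. Let $\Phi_i\in\mathbb R^k$ list the values at $i$ of the first $k$ orthonormal Laplacian eigenvectors. Take the first of them to be constant, so that $\Phi_i\ne0$. Call $\|\Phi_i\|^2$ the mass of $i$. The total mass is $k$, $\cE(\Phi)\le k\lambda_k$, and $\sum_i\langle z,\Phi_i\rangle^2=1$ for every unit vector $z$.

Give the edge $ij$ the length $\ell_{ij}=\|\hat\Phi_i-\hat\Phi_j\|$, where $\hat\Phi_i=\Phi_i/\|\Phi_i\|$. The triangle inequality gives $\ell_{ij}\|\Phi_i\|\le2\|\Phi_i-\Phi_j\|$. By (ii) we may fix a partition whose padded vertices have mass at least $k/2$. Within a part $\langle\hat\Phi_i,\hat\Phi_j\rangle\ge1/2$, so taking $z=\hat\Phi_i$ shows that each part has mass at most $4$. The parts with more than $s$ vertices therefore have total mass at most $4n/s\le k/4$.

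For each remaining part $P$, let $\chi^P_i=\min\{1,\mathrm{dist}(i,U\setminus P)/\beta\}$. This function vanishes off $P$ and equals one at the padded vertices of $P$. Hence $\sum_P\sum_i\|\chi_i^P\Phi_i\|^2\ge k/4$. On every edge,
$$
\|\chi_i^P\Phi_i-\chi_j^P\Phi_j\|\le\|\Phi_i-\Phi_j\|+\ell_{ij}\|\Phi_i\|/\beta\le(1+2/\beta)\|\Phi_i-\Phi_j\| .
$$
An edge meets at most two parts, so $\sum_P\cE(\chi^P\Phi)\le2(1+2/\beta)^2k\lambda_k$. Thus some nonzero coordinate $\phi$ of some $\chi^P\Phi$ has $\cE(\phi)\le8(1+2/\beta)^2\lambda_k\|\phi\|^2$. By (i), this is \eqref{eqn:fk}.

\emph{Step 2: a function with a plateau.} We use the usual dyadic truncation \citep{Bakry1995}. Replace $\phi$ by $|\phi|$. For $l\in\mathbb Z$ let $g_l=\min\{1,(2^{-l}\phi-1)_+\}$, and let $n_l$ be the number of vertices where $g_l=1$. Since $\sum_l2^l|g_l(i)-g_l(j)|=|\phi_i-\phi_j|$, we have $\sum_l4^l\cE(g_l)\le\cE(\phi)$. Counting each vertex of the support at the largest $l$ with $2^{l+1}\le\phi_i$ gives $\sum_l4^ln_l\ge\|\phi\|^2/16$. So one of the $g_l$ is a function $g:U\to[0,1]$ with at most $s$ nonzero values, equal to one at $n_0\ge1$ vertices, and with $\cE(g)\le16\lambda n_0$.

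\emph{Step 3: the taper.} We show by induction on $|U|$ that every vertex set $U$ carries a correlation matrix $T$ with
\begin{align}\label{eqn:induction}
T\preceq sI,\qquad\sum_{\text{edges }ij\text{ in }U}(1-T_{ij})\le20\lambda|U| .
\end{align}
If $|U|\le s$, take $T=J$. Otherwise take $g$ from Step 2 and put $\vartheta=\pi g/2$. Let $T'$ be the matrix already constructed for $U'=\{i\in U:g_i<1\}$, extended by zeros, and set
$$
T_{ij}=\sin\vartheta_i\sin\vartheta_j+\cos\vartheta_i\cos\vartheta_j\,T'_{ij}.
$$
This is a correlation matrix. As $\sin\vartheta$ has at most $s$ nonzero values, the Cauchy--Schwarz inequality gives
$$
z^TTz\le s\sum_iz_i^2\sin^2\vartheta_i+s\sum_iz_i^2\cos^2\vartheta_i=s\|z\|^2 .
$$
Moreover,
$$
1-T_{ij}=\{1-\cos(\vartheta_i-\vartheta_j)\}+\cos\vartheta_i\cos\vartheta_j(1-T'_{ij}).
$$
Over the edges in $U$, the first term sums to at most $\pi^2\cE(g)/8\le20\lambda n_0$. The second vanishes unless $i,j\in U'$, and sums to at most $20\lambda(|U|-n_0)$. This proves \eqref{eqn:induction}.

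Finally, let $U$ be the whole vertex set. The Schur product theorem gives $(sI-T)\circ T\succeq0$, so $s(T)\le s$. Since $(1-T_{ij})^2\le2(1-T_{ij})$, we also have $e_G(T)^2\le80\lambda\le C/s$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lemma:round}]
We find small sets with small boundary from the trace of the heat kernel, in the spirit of \citet{Arora2015}. Write $s=s(T)$, $e=e_G(T)$, and $N=9s^2$. The correlation matrix $M=T\circ T$ satisfies $M\preceq sI$. Since $1-M_{ij}\le2(1-T_{ij})$,
\begin{align}\label{eqn:M}
\sum_i\sum_{j\sim i}(1-M_{ij})\le2\sqrt\Delta\,ep .
\end{align}
Let $U$ be a set of $n\ge1$ vertices, and let $\mathcal L$ be the Laplacian of the subgraph it induces. Let $\nu$ be the minimum, over nonempty $P\subseteq U$ with $|P|\le N$, of the number of edges from $P$ to $U\setminus P$ divided by $|P|$. We claim that
\begin{align}\label{eqn:nu}
\nu^2\le8\Delta^{3/2}ep/n .
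\end{align}

Assume $\nu>0$ and put $\lambda=\nu^2/(2\Delta)$. Suppose $\phi\ge0$ on $U$ has at most $N$ nonzero values. Integrating over the level sets of $\phi^2$ gives
$$
\nu\|\phi\|^2\le\sum_{\text{edges }ij\text{ in }U}|\phi_i^2-\phi_j^2|\le\{2\Delta\,\cE(\phi)\}^{1/2}\|\phi\|,
$$
so $\cE(\phi)\ge\lambda\|\phi\|^2$. For a probability vector $q$, the choice $\phi=(q-1/N)_+$ yields $\cE(q)\ge\lambda(\|q\|^2-2/N)$. Each column $q_t$ of $\exp(-t\mathcal L)$ is a probability vector, with $\|q_0\|=1$ and $d\|q_t\|^2/dt=-2\cE(q_t)$. Hence $\|q_t\|^2\le\exp(-2\lambda t)+2/N$. Choose $t$ with $\exp(-2\lambda t)=1/N$. Summing over the columns gives $\Tr\exp(-2t\mathcal L)\le3n/N$.

Let $M_U$ be the principal submatrix of $M$ on $U$, and put $\mu=\Tr(M_U\mathcal L)/n$. The matrix $M_U/n$ is positive semidefinite with unit trace. Jensen's inequality in an eigenbasis of $\mathcal L$ gives
$$
N^{-\mu/\lambda}=\exp(-2t\mu)\le\frac1n\Tr\{M_U\exp(-2t\mathcal L)\}\le\frac{3s}{N}=N^{-1/2}.
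$$
Thus $\lambda\le2\mu$. By \eqref{eqn:M}, $\mu\le2\sqrt\Delta\,ep/n$, which proves \eqref{eqn:nu}.

Now start with all the vertices, cut off a minimizing set $P$, and repeat on what is left. By \eqref{eqn:nu}, a step taken when $n$ vertices remain deletes at most $|P|(8\Delta^{3/2}ep/n)^{1/2}$ edges. The total is at most
$$
(8\Delta^{3/2}ep)^{1/2}\sum_{n=1}^pn^{-1/2}\le6\Delta^{3/4}e^{1/2}p. \qedhere
$$
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:psd}]
Put $\psi_i=2^{-k/4}$ for a vertex $i$ of depth $k$, and write a vector as $z_i=\psi_if_i$. Let $i_0,\dotsc,i_n$ be a uniformly random path from the root to a leaf, and let $Q=\sum_{k=1}^n(f_{i_k}-f_{i_{k-1}})^2$. Define $H\in\SG$ by
$$
z^THz=\mathbb E\Big\{Q-\frac1{2n(n+1)}\sum_{k=0}^nf_{i_k}^2\Big\}.
$$
The entries of $H$ on edges of depth $k$ have exact order $2^{-k/2}$, and the diagonal entries at that depth are at most of this order. So $\|H\|_F\asymp\sqrt n$.

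Any two values of $f$ along the path differ by at most $\sqrt{nQ}$. The form is therefore nonnegative when $z$ vanishes at the root, and $H$ has at most one negative eigenvalue. Also $f_{i_k}^2\le2f_{i_n}^2+2nQ$, so
$$
z^THz\ge-\mathbb Ef_{i_n}^2/n\ge-2^{-n/2}\|z\|^2 .
$$
Hence $\|H-H_+\|_F\le2^{-n/2}$.

Taking $f\equiv1$ gives $\psi^TH\psi=-1/(2n)$. Since $\sum_i\psi_i^4=n+1$ and the degrees are at most three, $|\psi^TM\psi|\le2\sqrt{n+1}\,\|M\|_F$ for $M\in\SG$. So every positive semidefinite $W\in\SG$ has $\|W-H\|_F\ge1/(4n\sqrt{n+1})$. Dividing $H$ by its norm completes the proof.
\end{proof}

\end{document}
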